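# Sylvester Matrices and Polynomial GCD over Finite Fields: Logarithmic Parallel Time with Almost Linear Work

Claude

*Autonomous unpublished manuscript*

**Summary:** Homotopic residual correction solves Toeplitz-like linear systems over abstract fields in polylogarithmic parallel time, but its work is quadratic. To our knowledge, no better work bound at this speed was known even for its main application, the polynomial greatest common divisor (gcd). We remove the quadratic barrier for the gcd, the Bézout cofactors, the resultant, and nonsingular Sylvester systems. Over the finite field $\mathbb F_q$, for degree at most $n$ and any fixed $\epsilon>0$, we solve these problems deterministically in parallel time $O(\log(nq))$ with work $n^{1+\epsilon}(\log q)^{O(1)}$. Over any field of characteristic zero or greater than $4n$, we use arithmetic time $O(\log n)$ and work $O(n^{1.63})$. The model is a PRAM, with precomputed tables that depend only on $n$, $\epsilon$ and the field. General Toeplitz systems and the middle rows of the Euclidean scheme are not covered.

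**Key Words:** residual correction, homotopic algorithms, structured matrices, generalized inverse, Sylvester matrix, polynomial gcd, parallel algorithms, processor efficiency

**AMS Math. Subject Classification:** 68W10, 68W30, 15B05, 11T06

# 1 Introduction

## 1.1 Residual correction (RC) processes in parallel

An RC process of order $d$ improves an approximate inverse $X_i$ of $M$ by the rule

$$X_{i+1}=X_i\sum_{j=0}^{d-1}R_i^j,\qquad R_i=I-MX_i,\qquad\text{so that}\quad R_{i+1}=R_i^d. \tag{1.1}$$

Pan, Kunin, Rosholt and Cebecioğlu [PKRC01], continuing [P92], start this process at a readily invertible matrix and follow a homotopy to a structured input $M$, compressing the iterates on the way. The number of steps grows with the logarithm of the condition number.

Over an abstract field the homotopy parameter is an indeterminate [P92a]. The trajectory is the series

$$(I-tM)^{-1}=\sum_{j\ge0}M^jt^j, \tag{1.2}$$

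and its first $n+1$ terms determine the characteristic polynomial and the inverse of an $n\times n$ matrix $M$. For Toeplitz-like $M$ this takes parallel time $O(\log^2n)$. The leading application is to the Sylvester matrix, that is, to resultants and gcds of polynomials [P96], [BP94].

Sequential algorithms compute a gcd in nearly linear time [BGY80], but they contain chains of about $n$ dependent steps. A parallel algorithm that matches their work faces two obstacles.

a) Even in compressed form, the required part of (1.2) consists of about $n^2$ field elements.

b) A nontrivial gcd makes $M$ singular, and the characteristic polynomial does not reveal the multiplicities of the common roots. The known remedies introduce more indeterminates, each at the price of a further factor of $n$ or more.

## 1.2 The main result

For monic $f\in\mathbb K[z]$, write $M_f(g)$ for the matrix of multiplication by $g$ in $\mathbb K[z]/(f)$. Its determinant is the resultant of $f$ and $g$.

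We use the concurrent-read exclusive-write PRAM. *Work* is the product of the time and the number of processors. Tables depending only on $n$, $\epsilon$ and $\mathbb K$ are precomputed.

**Theorem 1.1.** *Fix $\epsilon>0$. Given nonzero $f,g\in\mathbb K[z]$ of degrees at most $n$, with $f$ monic, consider the computation of*

1. *the characteristic polynomial of $M_f(g)$, and hence the resultant;*
2. *the polynomial that represents the Drazin generalized inverse of $M_f(g)$, and the solution of a Sylvester linear system for $f$ and $g$ if it is nonsingular;*
3. *$\gcd(f,g)$, together with cofactors $u,v$ such that $uf+vg=\gcd(f,g)$.*

*Deterministic algorithms solve all three problems within the following bounds.*

**(F)** *For $\mathbb K=\mathbb F_q$: time $O(\log(nq))$ and work $n^{1+\epsilon}(\log q)^{O(1)}$. Here we count operations on words of $O(\log n+\log\log q)$ bits, and the constants depend only on $\epsilon$.*

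**(A)** *For any field of characteristic zero or greater than $4n$: time $O(\log n)$ and work $O(n^{\omega_2/2+\epsilon})$. Here we count field operations and zero tests, and $\omega_2$ is the exponent of multiplying an $s\times s^2$ matrix by an $s^2\times s$ matrix. Since $\omega_2<3.252$ [LU18], work $O(n^{1.63})$ suffices.*

For $q\le n^{O(1)}$ the work in (F) is optimal up to the arbitrarily small $\epsilon$. The time is optimal up to a constant factor: for $\deg g<n$, the test $\gcd(z^n,z^n+g)=z^n$ decides whether all coefficients of $g$ vanish, and this takes time $\Omega(\log n)$ [CDR86].

Table 1.1: **Computing a polynomial gcd** ($\tilde O$ omits logarithmic factors)

| Method | Time | Work |
|---|---|---|
| fast Euclidean algorithm [BGY80] | $\tilde O(n)$ | $\tilde O(n)$ |
| general linear algebra [BGH82] | $O(\log^2n)$ | $n^{O(1)}$ |
| structured iteration [P92a], [P96] | $(\log n)^{O(1)}$ | $\tilde O(n^2)$ |
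| constant-depth circuits [AW24], [BKRRSS25] | $O(\log n)$ | $n^{O(1)}$ |
| Theorem 1.1 (A) | $O(\log n)$ | $O(n^{1.63})$ |
| Theorem 1.1 (F), $q\le n^{O(1)}$ | $O(\log n)$ | $O(n^{1+\epsilon})$ |

To overcome obstacle a), we compute only the trace of (1.2). To overcome obstacle b), we arrange that two orders of vanishing have different parities, so that no cancellation can occur. This needs no new indeterminate.

## 1.3 Related works

For integer inputs, [P00] and [R05] achieve polylogarithmic time with nearly linearly many operations, but on numbers of at least $n$ bits.

Andrews and Wigderson [AW24] computed the gcd by constant-depth arithmetic circuits of polynomial size. The idea of filtering roots, used in our Sections 5 and 6, is theirs. The paper [BKRRSS25] extended their result to all sufficiently large fields, by using $f+yg$ for a new indeterminate $y$. The simultaneous achievement of polylogarithmic depth and nearly linear work is stated as an open problem in [AKR25], which studies it in the border model of limits of circuits. Theorem 1.1 gives exact algorithms.

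Most of our tools are known from sequential computing. Passing from traces to the characteristic polynomial is Le Verrier's method; see [S93] for small characteristic. Computing the traces by power projection is due to Shoup [Sh94]. Lemma 3.1 uses the matrix products of Brent and Kung [BK78] in case (A) and the multimodular method of Kedlaya and Umans [KU11] in case (F). Poteaux and Schost [PS13] obtained norms and inverses sequentially by this route. Logarithmic-depth polynomial arithmetic goes back to [R86].

We contribute two things. The first is an arrangement of these tools into a bounded number of shallow stages, with the resulting bounds on time and work. The second is the deterministic reduction in Section 6. It obtains the gcd, for arbitrary multiplicities and in every characteristic covered by Theorem 1.1, from a bounded number of rounds of generalized inversion in degree $O(n)$.

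## 1.4 Organization of the paper

Section 2 treats polynomial arithmetic by RC processes of high order. In Section 3 we compute the trace of (1.2), and in Section 4 the characteristic polynomial. Section 5 covers inverses and generalized inverses. Section 6 covers the gcd and completes the proof of Theorem 1.1. Section 7 contains extensions, and Section 8 lists what remains open.

# 2 RC Processes of High Order for Polynomials

## 2.1 Parameters and the coefficient ring

Fix a large even integer $m$. The constants in the expressions $O(1/m)$ are absolute, and all other constants may depend on $m$. We assume that $n$ is large in terms of $m$, because for bounded $n$ the classical algorithms suffice. Write

$$\mu=m^2,\quad D=\lceil (n+1)^{1/m}\rceil,\quad d=\lceil (n+1)^{1/\mu}\rceil,\quad k=\mu d,\quad N=(kD)^m. \tag{2.1}$$

Then $D^m$ and $d^\mu$ exceed $n$ and are $O(n)$, and $N=O(n^{1+1/m})$.

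Call a computation *fast* if it meets the bounds of Theorem 1.1 with $O(1/m)$ in place of $\epsilon$. At the end we choose $m$ large in terms of $1/\epsilon$.

In case (A) we compute in the ring $S=\mathbb K$.

In case (F) we first replace $\mathbb F_q$ by its smallest extension having at least $n$ elements. This leaves the outputs unchanged and increases $\log q$ by at most $\log n$. Let the field be $\mathbb F_p[w]/(\phi)$, where $\phi\in\mathbb Z[w]$ is monic of degree $\lambda$. We compute in the rings

$$S=\mathbb Z[w]/(p^e,\phi),\qquad e\ge1, \tag{2.2}$$

whose elements have $b=\lambda\lceil e\log_2p\rceil$ bits.

In both cases $S$ contains $n$ elements whose pairwise differences are units. We call them *nodes*.

We use the following result of [BCH86]: iterated sums and products of integers, and integer division with remainder, have Boolean circuits of logarithmic depth and polynomial size in the length of the input.

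It follows that a sum or a product of $s$ elements of the ring (2.2) takes time $O(\log(sb))$ and work $(sb)^{O(1)}$, with an absolute exponent. For a product, lift the factors to $\mathbb Z[w]$, substitute $w=2^{2sb+1}$, multiply the integers, read off the coefficients, and reduce by means of a table of the residues $w^j\bmod\phi$.

To invert $x\in\mathbb F_q$, compute $x^{q-2}$ by Horner's rule in the base $B=\lceil\log_2q\rceil+1$. This takes $O(\log q/\log B)$ products of at most $2B$ elements, and so time $O(\log q)$. Only boundedly many inversions will occur in sequence.

Call a computation over $S$ *shallow* if it has boundedly many layers, each consisting of $n^{1+O(1/m)}$ sums or products of $n^{O(1/m)}$ elements. A shallow computation is fast in case (A). It is also fast in case (F) if $b\le n^{O(1/m)}\log q$.

## 2.2 Evaluation on a grid

Let $\sigma$ be the ring homomorphism from $S[z_1,\dots,z_m]$ to $S[z]$ given by $z_i\mapsto z^{D^{i-1}}$. Writing the exponents in base $D$ lifts every $a\in S[z]$ of degree at most $n$ to a polynomial $\hat a$ of degree less than $D$ in each variable, with $\sigma(\hat a)=a$.

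Let $\mathcal P$ be the module of polynomials of degree less than $kD$ in each variable. It contains every product of at most $k$ lifts, and

$$\deg\sigma(H)<2kD^m\qquad\text{for }H\in\mathcal P. \tag{2.3}$$

Choose $kD$ nodes, let $V$ be their Vandermonde matrix, and let $\Gamma$ be the grid of the $N$ points whose $m$ coordinates are such nodes. Evaluation of $\mathcal P$ on $\Gamma$ has the invertible matrix $V^{\otimes m}$.

This matrix, its inverse and their transposes can be applied one coordinate at a time, which is shallow. Applying $\sigma$ is shallow as well, since at most $k^m$ monomials of $\mathcal P$ have the same image.

**Lemma 2.1.** *The following computations are shallow, where $a$, $a'$, $f$, $g$ have degrees at most $n$ and $f$ is monic:*

*a) a product of at most $k$ polynomials of degree at most $n$, and an expression $a'\sum_{j<d}c_ja^j$ with $c_j\in S$;*

*b) the reciprocal of $a$ modulo $z^{n+1}$, where $a(0)=1$;*

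*c) division with remainder by $f$ of a polynomial of degree $O(kn)$;*

*d) the residues $g_i=g^{d^i}\bmod f$ for $0\le i<\mu$.*

**Proof.** For a), evaluate the lifts on $\Gamma$, form the expression at each point, interpolate, and apply $\sigma$.

For b), apply (1.1) to $a$ with $X_0=1$, truncating modulo $z^{n+1}$. Each step is covered by a). After $\mu$ steps the residual is divisible by $z^{d^\mu}$.

For c), reverse the coefficients. The division becomes one reciprocal and two products, to which we apply a) and b) with $O(kn)$ in place of $n$.

For d), use $g_{i+1}=g_i^d\bmod f$ together with a) and c). □

# 3 The Trace of the Homotopic Trajectory

## 3.1 A multivariate Vandermonde matrix

Given points $\mathbf x_\xi\in S^\mu$ for $\xi\in\Gamma$, define the $N\times d^\mu$ matrix of monomials

$$W=\big(\mathbf x_\xi^{\,\mathbf j}\big)_{\xi,\mathbf j},\qquad \mathbf j\in\{0,\dots,d-1\}^\mu. \tag{3.1}$$

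**Lemma 3.1.** *The products $W\mathbf h$ and $W^T\mathbf c$ by given vectors can be computed fast. In case (F) we assume that $b=O(\log^2(nq))$.*

**Proof.** *Case (A).* Write $s=d^{\mu/2}=\Theta(\sqrt n)$ and split $\mathbf j$ into two halves $\mathbf j'$ and $\mathbf j''$. Then $W_{\xi,\mathbf j}=A_{\xi,\mathbf j'}B_{\xi,\mathbf j''}$ for two $N\times s$ matrices of monomials. We form $A$ and $B$ with work $n^{3/2+O(1/m)}$.

The entries of $W^T\mathbf c$ are those of $A^T\operatorname{diag}(\mathbf c)B$. If we arrange $\mathbf h$ as an $s\times s$ matrix $H$, then $W\mathbf h$ is the diagonal of $(AH)B^T$.

Each task thus needs $O(n^{1/m})$ matrix products of format $s\times s^2\times s$ or $s^2\times s\times s$. Recursive application of a fixed bilinear algorithm computes each product in time $O(\log n)$ with work $O(s^{\omega_2+1/m})$. Since $\omega_2\ge3$, the computation is fast.

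*Case (F).* Lift all data to polynomials in $\mathbb Z[w]$ of degree less than $\lambda$ with coefficients in $[0,p^e)$. We compute the outputs exactly in $\mathbb Z[w]$ and then reduce them.

Each output is a sum of at most $L=\max(N,d^\mu)$ products of at most $k$ lifted elements. Its degree is therefore less than $k\lambda$, and its coefficients lie in $[0,2^x)$, where

$$x=2kb+\lceil\log_2L\rceil+1=O(db).$$

By Chebyshev's estimates, there is an absolute constant $C$ such that the product of the primes $\ell\in(x,Cx]$ exceeds $2^x$. These primes exceed $k\lambda$. So the outputs are determined by their images under the $O(x^2)$ homomorphisms

$$\mathbb Z[w]\to\mathbb F_\ell,\qquad w\mapsto c,\qquad 0\le c<k\lambda.$$

We treat all of these homomorphisms concurrently.

Under one homomorphism, the points $\mathbf x_\xi$ fall into the set $\mathbb F_\ell^\mu$, which has only $O(d^\mu b^\mu)=O(nb^\mu)$ elements. Let $U=(y^j)$, for $y\in\mathbb F_\ell$ and $j<d$.

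- To compute $W\mathbf h$, form the table $U^{\otimes\mu}\mathbf h$ one coordinate at a time. Then read its entries at the images of the points $\mathbf x_\xi$.
- To compute $W^T\mathbf c$, sort the points by their images, in time $O(\log N)$ on $N$ processors [C88]. Add up the entries of $\mathbf c$ that belong to equal images, and apply $(U^T)^{\otimes\mu}$ to the resulting table.

Finally, recover each output by interpolation in $w$ and Chinese remaindering. This takes time $O(\log(kb))$ and work $(kb)^{O(1)}$ per output.

Altogether the time is $O(\log(nb))$ and the work is $n^{1+O(1/m)}b^{O(\mu)}$. By the assumption on $b$, the computation is fast. □

## 3.2 Traces and polynomials in a multiplication matrix

**Theorem 3.1.** *Let $f,g,h\in S[z]$ have degrees at most $n$, let $f$ be monic, and write $M=M_f(g)$. Under the assumption of Lemma 3.1, one can compute fast the residue $h(g)\bmod f$, which represents $h(M)$, and the traces*

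$$\tau_j=\operatorname{trace}(M^j),\qquad j=1,\dots,n. \tag{3.2}$$

**Proof.** Compute $g_0,\dots,g_{\mu-1}$ by Lemma 2.1 d), and put $\mathbf x_\xi=(\hat g_0(\xi),\dots,\hat g_{\mu-1}(\xi))$.

Identify an integer $j<d^\mu$ with the vector $\mathbf j=(j_0,\dots,j_{\mu-1})$ of its digits in base $d$. The polynomial

$$G_j=\prod_i\hat g_i^{\,j_i}$$

is a product of fewer than $k$ lifts, so it lies in $\mathcal P$. It satisfies $\sigma(G_j)\equiv g^j\pmod f$, and its values on $\Gamma$ form the column $\mathbf j$ of $W$.

Let $\mathbf h$ be the coefficient vector of $h$, padded with zeros. Then $W\mathbf h$ lists the values of $\sum_jh_jG_j$. Interpolation, the map $\sigma$, and division by $f$ yield $h(g)\bmod f$.

For the traces, consider the linear functional $\Lambda(H)=\operatorname{trace}M_f(\sigma(H))$ on $\mathcal P$. By (2.3), its values on monomials are among the numbers $\pi_j=\operatorname{trace}M_f(z^j)$ for $j<2kD^m$. Over any commutative ring,

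$$\sum_{j\ge1}\pi_jt^j=-t\,\frac{\tilde f'(t)}{\tilde f(t)},\qquad \tilde f(t)=t^{\deg f}f(1/t).$$

So Lemma 2.1, applied with $2kD^m$ in place of $n$, gives all these values.

Apply $(V^{-T})^{\otimes m}$ to the vector of the values of $\Lambda$ on the monomials. We obtain weights $c_\xi$ such that $\Lambda(H)=\sum_\xi c_\xi H(\xi)$ for all $H\in\mathcal P$. Hence $\tau_j=\Lambda(G_j)$ is the entry $\mathbf j$ of $W^T\mathbf c$. □

# 4 The Characteristic Polynomial

**Theorem 4.1.** *Let $\mathbb K$ be finite, or of characteristic zero or greater than $n$. For $f,g\in\mathbb K[z]$ of degrees at most $n$, with $f$ monic, the polynomial $\chi(t)=\det(I-tM_f(g))$ can be computed fast.*

The next two subsections prove this theorem.

## 4.1 An RC process for the exponential

Suppose that the characteristic is zero or exceeds $n$. Then

$$\chi\equiv\exp y\pmod{t^{n+1}},\qquad y=-\sum_{j=1}^n\tau_jt^j/j.$$

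Start with $\chi_0=1$. For $i=0,\dots,\mu-1$, compute

$$r_i=y-\int\chi_i'/\chi_i,\qquad \chi_{i+1}=\chi_i\sum_{j=0}^{d-1}\frac{r_i^{\,j}}{j!}\ \bmod t^{\min(d^{i+1},\,n+1)}. \tag{4.1}$$

Modulo $t^{n+1}$ we have $\chi_i\exp r_i=\exp y$. This identity involves only denominators that divide powers of $n!$.

If $\chi_i$ agrees with $\exp y$ modulo $t^h$, then $t^h$ divides $r_i$, and the terms omitted in (4.1) are divisible by $t^{dh}$. By induction, $\chi_i$ is the truncation of $\exp y$ modulo $t^{\min(d^i,n+1)}$. Hence $\chi_\mu=\chi$.

Each step is shallow by Lemma 2.1, and Theorem 3.1 supplies the traces.

## 4.2 Bounding the precision in small characteristic

Now let $\mathbb K=\mathbb F_q$ and $p\le n$. Lift $f$ and $g$ to $\mathcal O=\mathbb Z_p[w]/(\phi)$, where $\mathbb Z_p$ is the ring of $p$-adic integers, keeping $f$ monic. Let $\chi$, $\tau_j$ and $y$ refer to the lifted polynomials. We need $\chi$ only modulo $p$.

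Let $P$ be the largest power of $p$ not exceeding $n$. Compute the traces modulo $p^2P$. Since $p^2P\le n^3$, Theorem 3.1 applies.

Choose representatives $\tilde\tau_j\in\mathcal O$ of the results, and form $\tilde y$ from them. Every $j\le n$ divides $P$ in $\mathbb Z_p$, so $\tilde y-y\in p^2t\,\mathcal O[t]$. Also $p^{2j}/j!\in p\mathbb Z_p$ for all $j\ge1$. Therefore, modulo $t^{n+1}$, the series

$$\exp\tilde y=\chi\cdot\exp(\tilde y-y)$$

has coefficients in $\mathcal O$ and is congruent to $\chi$ modulo $p$.

Apply (4.1) to $\tilde y$. The exact iterates are truncations of $\exp\tilde y$, so they are integral. Put $Q=P^dd!$. Before truncation,

$$Q\chi_{i+1}=\chi_i\sum_{j=0}^{d-1}\frac{d!}{j!}\,P^{d-j}\,(Pr_i)^j. \tag{4.2}$$

Both $Pr_i$ and the right-hand side of (4.2) are obtained from $\chi_i$ and the $\tilde\tau_j$ by shallow computations with integral constants.

Let $p^v$ be the highest power of $p$ dividing $Q$. From $\chi_i$ modulo $p^e$ we thus obtain $\chi_{i+1}$ modulo $p^{e-v}$. So the initial precision $e=\mu v+1$ suffices.

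Since $p^v\le(nd)^d$, the elements have $O(\lambda d\log n)$ bits. At this precision we perform only shallow computations and exact divisions of coefficients by $Q$, and these are fast. Theorem 4.1 follows. □

**Remark 4.1.** The two precisions must be kept apart. The cost in Lemma 3.1 contains the factor $b^{O(\mu)}$, so the traces are computed with short numbers. The long numbers in (4.2) enter the cost with an absolute exponent only.

# 5 Inverses and Generalized Inverses

For nonzero $f$, let $f\langle g\rangle$ be the monic polynomial that retains, with their full multiplicities in $f$, exactly those roots of $f$ at which $g$ vanishes. Roots are taken in an algebraic closure. We call $f\langle g\rangle$ the *filter* of $f$ by $g$.

**Algorithm 5.1. The Drazin inverse and the filter.**

**Input:** *polynomials $f\ne0$ and $g$ of degrees at most $n$.*

**Initialization:** *Make $f$ monic and reduce $g$ modulo $f$. If $f=1$, output $0$ and $1$ and stop.*

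**Computations:**

1. *Compute the characteristic polynomial of $M_f(g)$. Write it as $y^\nu c(y)$, where $c(0)\ne0$.*
2. *Compute $a=c^{-1}\bmod y^{\nu+1}$ and $\delta(y)=(1-a(y)c(y))/y$.*
3. *Compute $g^{\mathrm D}=\delta(g)\bmod f$.*
4. *Compute the characteristic polynomial of $M_f(z(1-gg^{\mathrm D}))$ and divide it by $y^{\deg f-\nu}$.*

**Output:** *$g^{\mathrm D}$ and the quotient from step 4.*

**Theorem 5.1.** *Over the fields of Theorem 4.1, Algorithm 5.1 is fast. The matrix $M_f(g^{\mathrm D})$ is the Drazin inverse of $M_f(g)$, and the second output is $f\langle g\rangle$.*

**Proof.** Write $f=f_0f_1$, where $f_0=f\langle g\rangle$. Then

$$\mathbb K[z]/(f)\cong\mathbb K[z]/(f_0)\times\mathbb K[z]/(f_1).$$

Multiplication by $g$ is nilpotent on the first factor and invertible on the second. Its characteristic polynomials on the two factors are therefore $y^\nu$ and $c(y)$. In particular $\nu=\deg f_0$.

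By construction, $y^\nu$ divides $\delta$, and $y\delta\equiv1\pmod c$. By the Cayley–Hamilton theorem, $\delta(g)$ is zero on the first factor and is the inverse of $g$ on the second. This is the defining property of the Drazin inverse.

Consequently $z(1-gg^{\mathrm D})$ equals $z$ on the first factor and $0$ on the second. Its characteristic polynomial is $f_0(y)\,y^{\deg f-\nu}$.

Since $\deg\delta<n$, the cost bound follows from Lemma 2.1 and Theorems 3.1 and 4.1. □

A Sylvester linear system is the equation

$$uf+vg=h,\qquad \deg u<\deg g,\quad \deg v<\deg f,$$

for a given $h$ of degree less than $\deg f+\deg g$. It is nonsingular exactly when $\nu=0$. In that case

$$v=hg^{\mathrm D}\bmod f,\qquad u=(h-vg)/f. \tag{5.1}$$

This proves parts 1 and 2 of Theorem 1.1.

# 6 The Greatest Common Divisor

Write $\operatorname{ord}_\alpha$ for the order of vanishing at $\alpha$. We seek the polynomial whose order at each $\alpha$ is $\min(\operatorname{ord}_\alpha f,\operatorname{ord}_\alpha g)$.

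A linear combination of $f$ and $g$ has this order unless its leading terms at $\alpha$ cancel, and such cancellation can spoil about $n$ different combinations. We rule it out by means of a polynomial that has a simple zero at every root of $g$.

We assume that $g$ is monic and nonconstant, and that $\mathbb K$ is as in Theorem 1.1.

## 6.1 A polynomial with simple zeros

In characteristic zero or greater than $n$, put $J=1$, $g^{[0]}=g$ and $g^{[1]}=1$.

Otherwise the field is finite, of characteristic $p\le n$. Write $g=\sum_i\gamma_iz^i$ and $J=\lfloor\log_pn\rfloor+1$. For $0\le j\le J$ define

$$g^{[j]}=\sum_{i\ge0}\big(\gamma_{\rho_j+ip^j}\big)^{1/p^j}z^i,\qquad \rho_j=(\deg g)\bmod p^j. \tag{6.1}$$

This polynomial is monic of degree $\lfloor(\deg g)/p^j\rfloor$. In particular $g^{[0]}=g$ and $g^{[J]}=1$.

Extracting a $p^j$-th root is a fixed $\mathbb F_p$-linear map. So all the polynomials (6.1) are computed fast and concurrently.

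**Lemma 6.1.** *Let $p\le n$ and $j<J$. If $\operatorname{ord}_\alpha g^{[j]}\ge p$, then $g^{[j+1]}(\alpha)=0$.*

**Proof.** Let $\rho=(\deg g^{[j]})\bmod p$. By (6.1), the terms of $g^{[j]}$ whose exponents are congruent to $\rho$ modulo $p$ add up to $z^\rho(g^{[j+1]})^p$.

By assumption, $g^{[j]}=(z^p-\alpha^p)h$ for some polynomial $h$ over the algebraic closure. Select the same exponents on the right-hand side. This gives

$$(g^{[j+1]})^p=(z^p-\alpha^p)\,h_\rho(z^p)$$

for some polynomial $h_\rho$. Now put $z=\alpha$. □

**Algorithm 6.1. Simple zeros at the roots of $g$.**

**Input:** *the polynomials $g^{[0]},\dots,g^{[J]}$.*

**Computations:** *Concurrently for $j=0,\dots,J-1$, compute*

$$a_j=\frac{g^{[j]}}{g^{[j]}\big\langle g^{[j+1]}\cdots g^{[J]}\big\rangle},\qquad s_j=\frac{a_j}{a_j'\langle a_j\rangle}, \tag{6.2}$$

*where we put $s_j=1$ if $a_j=1$.*

**Output:** *$s=s_0s_1\cdots s_{J-1}$.*

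**Lemma 6.2.** *Algorithm 6.1 is fast. Its output has degree at most $2n$, has only simple roots, and vanishes at every root of $g$.*

**Proof.** The roots of $a_j$ are the points $\alpha$ for which $j$ is the last index with $g^{[j]}(\alpha)=0$. Hence the $a_j$ are pairwise coprime. Since $g^{[0]}=g$ and $g^{[J]}=1$, every root of $g$ is a root of some $a_j$.

In positive characteristic, every root of $a_j$ has multiplicity less than $p$. For $p\le n$ this follows from Lemma 6.1, and for $p>n$ from the degree bound.

In all cases, then, differentiation lowers the multiplicity of every root of $a_j$ by exactly one. So $s_j$ has the same roots as $a_j$, and they are simple.

The degrees of the $g^{[j]}$ add up to at most $2n$, and those with $j\ge1$ add up to at most $n$. The products involved have $O(\log n)$ factors, so Lemma 2.1 a) applies to them. The rest consists of two rounds, each with $O(\log n)$ concurrent filters and exact divisions. □

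## 6.2 Comparison of multiplicities

**Algorithm 6.2. The gcd.**

**Input:** *$f$, $g$, and the output $s$ of Algorithm 6.1.*

**Computations:** *Compute*

$$h=f\langle g\rangle,\qquad F=(f^2+sg^2)\langle g\rangle,\qquad E=h^2/F. \tag{6.3}$$

**Output:** *$g\langle E\rangle\cdot h/h\langle E\rangle$.*

**Theorem 6.1.** *Algorithm 6.2 is fast and outputs $\gcd(f,g)$.*

**Proof.** Let $\alpha$ be a root of $g$. Write $i=\operatorname{ord}_\alpha f\ge0$ and $j=\operatorname{ord}_\alpha g\ge1$.

The polynomials $f^2$ and $sg^2$ have the orders $2i$ and $2j+1$ at $\alpha$. These have different parities, so they are unequal. Therefore $f^2+sg^2\ne0$, and

$$\operatorname{ord}_\alpha F=\min(2i,\,2j+1),\qquad \operatorname{ord}_\alpha h=i.$$

Neither $F$ nor $h$ has roots other than roots of $g$. Hence $E$ is a polynomial, and

$$\operatorname{ord}_\alpha E=\max(0,\,2i-2j-1).$$Thus the roots of $E$ are exactly the roots of $g$ at which $i>j$.

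At such a root, $g\langle E\rangle$ has order $j$ and $h/h\langle E\rangle$ has order $0$. At every other root of $g$, these orders are $0$ and $i$, respectively. So the output has order $\min(i,j)$ at every root of $g$, and it has no other roots.

The algorithm uses four filters and boundedly many products and divisions, all in degree at most $4n$. So Theorem 5.1 applies, with $4n$ in place of $n$. □

**Proof of Theorem 1.1.** Only the cofactors in part 3 remain. Let $G=\gcd(f,g)$. Then $g/G$ is invertible modulo $f/G$. Compute its inverse $v$ by Algorithm 5.1, and put $u=(G-vg)/f$.

The whole computation consists of boundedly many fast stages, each with $O(\log n)$ concurrent calls. Choose $m$ so large that the terms $O(1/m)$ are less than $\epsilon/2$. The remaining factor $n^{\epsilon/2}$ absorbs the powers of $\log n$. □

# 7 Extensions and Generalizations

## 7.1 Displacement rank one

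Write $C_f=M_f(z)$ for the companion matrix of $f$. The matrices $M_f(g)$ have zero displacement with respect to $C_f$. Theorem 1.1 extends to displacement rank one, which includes the Cauchy matrices whose knots are specified only by polynomials, after the appropriate changes of basis. The factorization below is of the kind used in [BJMS17].

**Corollary 7.1.** *Let $f$ and $g$ be monic and coprime, both of degree $n$, and let $C_fM-MC_g=\mathbf u\mathbf v^T$. Given $f$, $g$, $\mathbf u$ and $\mathbf v$, one can compute $\det M$, and solve a linear system with $M$ if $M$ is nonsingular, over the fields and within the bounds of Theorem 1.1.*

**Proof.** Identify vectors with polynomials of degree less than $n$. Let $a$ be the polynomial part of $g\sum_{j<n}v_jz^{-j-1}$. Then $\mathbf e_{n-1}^TM_g(a)=\mathbf v^T$.

Let $c=u\,g^{-1}\bmod f$. Since $C_f-C_g=(g-f)\,\mathbf e_{n-1}^T$, the product $M_f(c)M_g(a)$ has displacement $\mathbf u\mathbf v^T$. The displacement operator is invertible because $f$ and $g$ are coprime. Hence $M=M_f(c)M_g(a)$, and we apply Theorem 1.1 to the two factors. □

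## 7.2 Polynomials over finite fields

The standard factorization algorithms rely on gcds and modular compositions. By Theorems 1.1 and 3.1, the sequential exponents in $n$ obtained in [KU11] can now be attained in polylogarithmic time.

**Corollary 7.2.** *Fix $\epsilon>0$, and let $f\in\mathbb F_q[z]$ have degree $n$. Irreducibility of $f$ can be tested deterministically in time $(\log(nq))^{O(1)}$ with work $n^{1+\epsilon}(\log q)^{O(1)}$. The distinct irreducible factors of $f$ can be found by a Las Vegas algorithm in expected time $(\log(nq))^{O(1)}$ with expected work $n^{3/2+\epsilon}(\log q)^{O(1)}$.*

**Proof.** For $j\le2n$, the residue $y_j=z^{q^j}\bmod f$ is obtained by $O(\log q)$ multiplications and $O(\log n)$ compositions.

By Rabin's criterion [Ra80], $f$ is irreducible if and only if $y_n=y_0$ and $\gcd(f,y_{n/\ell}-y_0)=1$ for all primes $\ell$ dividing $n$. This proves the first claim.

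For the second claim, replace $f$ by its squarefree part $s\langle f\rangle$, where $s$ is computed from $f$ by Algorithm 6.1. We then follow [KS98].

Let $r=\lceil\sqrt n\,\rceil$. Compute all $y_i$ for $0\le i<r$ and all $y_{rj}$ for $1\le j\le r$, concurrently. Obtain all the products

$$I_j=\prod_{i<r}(y_{rj}-y_i)\bmod f$$

by one product tree and one remainder tree over $\mathbb F_q[z]/(f)$.

An irreducible factor of degree $\delta$ divides $y_{rj}-y_i$ exactly when $\delta$ divides $rj-i$. Hence the ratio $f_j$ of $\gcd(f,I_1\cdots I_j)$ to $\gcd(f,I_1\cdots I_{j-1})$ collects the factors whose degrees lie in $(r(j-1),rj]$. We compute the products by a parallel prefix scheme and the gcds concurrently.

Next reduce the $y_i$ modulo all the $f_j$ by remainder trees. The polynomial $\gcd\big(f_j,\prod_{i\le i'<r}(y_{rj}-y_{i'})\big)$ collects the factors of $f_j$ of degree at most $rj-i$. Successive ratios of these gcds therefore separate the degrees.

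The degrees of the $f_j$ add up to at most $n$. So the work up to this point is $r\,n^{1+\epsilon}(\log q)^{O(1)}$.

Finally, the equal-degree algorithm of [GS92] uses an expected $O(\log n)$ rounds. Each round consists of $O(\log(nq))$ successive multiplications, compositions and gcds, on polynomials whose degrees add up to $O(n)$. □

# 8 Conclusion

Over finite fields, gcds and Sylvester systems can be computed in logarithmic time with almost linear work. Two related problems remain open.

First, in case (A) the work is subquadratic but not almost linear. The only step with a larger cost is Lemma 3.1, so any improvement of that lemma in logarithmic time carries over to the whole of Theorem 1.1. Infinite fields of small positive characteristic are not covered.

Second, we have not treated general Toeplitz matrices, which have displacement rank two. Their powers do not lie in a commutative algebra with a known fast multiplication, and the proof of Theorem 3.1 depends on such an algebra.

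The same limitation applies to the middle rows of the Euclidean scheme. For coprime $f$ and $g$ with $\deg f=n$, Theorem 1.1 provides $h=g^{-1}\bmod f$. Consider a pair $(r,v)$ with $r\equiv vg\pmod f$, $\deg r\le j$ and $\deg v<n-j$. It is determined by a polynomial $r$ for which the coefficients of $z^{-1},\dots,z^{-j}$ in $rh/f$ vanish. This is a Hankel system of $j$ equations, which is small near the end of the scheme but gives no saving for $j$ near $n/2$. The full scheme is known to be harder than the gcd for constant-depth arithmetic circuits [F26].

# References

[AKR25] R. Andrews, M. Kumar, S. S. Rai, Modular composition and polynomial GCD in the border of small, shallow circuits, preprint, 2025.

[AW24] R. Andrews, A. Wigderson, Constant-depth arithmetic circuits for linear algebra problems, arXiv:2404.10839, 2024.

[BCH86] P. W. Beame, S. A. Cook, H. J. Hoover, Log depth circuits for division and related problems, *SIAM J. Comput.* 15, 1986.

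[BGH82] A. Borodin, J. von zur Gathen, J. Hopcroft, Fast parallel matrix and GCD computations, *Information and Control* 52, 1982.

[BGY80] R. P. Brent, F. G. Gustavson, D. Y. Y. Yun, Fast solution of Toeplitz systems of equations and computation of Padé approximants, *J. Algorithms* 1, 1980.

[BJMS17] A. Bostan, C.-P. Jeannerod, C. Mouilleron, É. Schost, On matrices with displacement structure: generalized operators and faster algorithms, arXiv:1703.03734, 2017.

[BK78] R. P. Brent, H. T. Kung, Fast algorithms for manipulating formal power series, *J. ACM* 25, 1978.

[BKRRSS25] S. Bhattacharjee, M. Kumar, S. S. Rai, V. Ramanathan, R. Saptharishi, S. Saraf, Constant-depth circuits for polynomial GCD over any characteristic, arXiv:2506.23220, 2025.

[BP94] D. Bini, V. Y. Pan, *Polynomial and Matrix Computations, Volume 1*, Birkhäuser, 1994.

[C88] R. Cole, Parallel merge sort, *SIAM J. Comput.* 17, 1988.

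[CDR86] S. Cook, C. Dwork, R. Reischuk, Upper and lower time bounds for parallel random access machines without simultaneous writes, *SIAM J. Comput.* 15, 1986.

[F26] A. Ferman, The complete extended Euclidean scheme is not in piecewise arithmetic AC$^0$, arXiv:2608.01987, 2026.

[GS92] J. von zur Gathen, V. Shoup, Computing Frobenius maps and factoring polynomials, *Comput. Complexity* 2, 1992.

[KS98] E. Kaltofen, V. Shoup, Subquadratic-time factoring of polynomials over finite fields, *Math. Comp.* 67, 1998.

[KU11] K. S. Kedlaya, C. Umans, Fast polynomial factorization and modular composition, *SIAM J. Comput.* 40, 2011.

[LU18] F. Le Gall, F. Urrutia, Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor, *Proc. SODA*, 2018.

[P92] V. Y. Pan, Parallel solution of Toeplitzlike linear systems, *J. Complexity* 8, 1992.

[P92a] V. Y. Pan, Parametrization of Newton's iteration for computations with structured matrices and applications, *Comput. Math. Appl.* 24, 1992.

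[P96] V. Y. Pan, Parallel computation of polynomial GCD and some related parallel computations over abstract fields, *Theoret. Comput. Sci.* 162, 1996.

[P00] V. Y. Pan, Parallel complexity of computations with general and Toeplitz-like matrices filled with integers and extensions, *SIAM J. Comput.* 30, 2000.

[PKRC01] V. Y. Pan, M. Kunin, R. E. Rosholt, H. Cebecioğlu, Residual correction algorithms for general and structured matrices, CUNY Technical Report TR-2002015, 2002 (manuscript of November 2001).

[PS13] A. Poteaux, É. Schost, Modular composition modulo triangular sets and applications, *Comput. Complexity* 22, 2013.

[Ra80] M. O. Rabin, Probabilistic algorithms in finite fields, *SIAM J. Comput.* 9, 1980.

[R86] J. H. Reif, Logarithmic depth circuits for algebraic functions, *SIAM J. Comput.* 15, 1986.

[R05] J. H. Reif, Efficient parallel factorization and solution of structured and unstructured linear systems, *J. Comput. System Sci.* 71, 2005.

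[S93] A. Schönhage, Fast parallel computation of characteristic polynomials by Leverrier's power sum method adapted to fields of finite characteristic, *Proc. ICALP*, 1993.

[Sh94] V. Shoup, Fast construction of irreducible polynomials over finite fields, *J. Symbolic Comput.* 17, 1994.
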